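# On the Capacity of Noisy Channels That Hide the Indices of the Transmitted Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a noisy permutation channel, $n$ symbols pass through a discrete memoryless channel $W$ and reach the receiver in random order. Only polynomially many messages can be sent. The best exponent, called the capacity, is known when $W$ is strictly positive and for certain patterns of zeros; the general case was left open by Makur and by Tang and Polyanskiy. We show that for every $W$ the capacity is $C=\max_S\frac{r(S)+c(S)}{2}-1$, where $S$ ranges over sets of inputs, $r(S)$ is the rank of their rows, and $c(S)$ is the number of components of their confusability graph. More precisely, at any fixed error probability the largest code has size $\Theta(n^{C}\log^{\kappa}n)$ for an explicit integer $\kappa$, which can be arbitrarily large. We also find the optimal exponent at error probability $\exp(-n^\theta)$ for all $\theta\in(0,1)$. Our codes apply, at several resolutions at once, the quantized estimator that Arjevani, Daniely, Jegelka and Lin used to minimize finite sums without indices.

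## 1 Introduction

Multipath packet networks and molecular storage systems deliver symbols without their positions. A basic model is the *noisy permutation channel* [Mak18, Mak20]. A sender chooses symbols $x_1,\dots,x_n$, each $x_i$ independently produces an output $y_i\sim W_{x_i}$, and the outputs are shuffled. All that the receiver learns is the histogram

$$Z=\sum_{i=1}^n e_{y_i}. \tag{1}$$

The number of messages that can be conveyed reliably is therefore polynomial in $n$. Its exponent is the *capacity* $C(W)$.

**Matrices with zeros.** If all entries of $W$ are positive, then $C(W)=(\operatorname{rank}W-1)/2$ [Mak20, TP23]. Zeros change the problem. Some linear statistics of $Z$ become noiseless, and the noise in others depends strongly on the codeword. Makur [Mak20] asked for the capacity of general channels. Tang and Polyanskiy [TP23] resolved several patterns of zeros, but their bounds do not meet even for a bidiagonal matrix. *How many messages can be sent through an arbitrary channel when the indices of the symbols are hidden?*

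We determine this number up to a constant factor. For every $W$ and every error probability $\epsilon\in(0,1)$, it is

$$\Theta\big(n^{C(W)}\log^{\kappa}n\big),\qquad C(W)=\max_{S}\frac{r(S)+c(S)}{2}-1, \tag{2}$$

with $r$, $c$ and $\kappa$ as defined in Section 2.

**Rounding.** Our starting point comes from optimization. To minimize a finite sum without the indices of its terms, Arjevani, Daniely, Jegelka and Lin [ADJL20] observe that probabilities which are multiples of $1/k$ can be recovered exactly, with probability $1-\delta$, by rounding the frequencies of $2k^2\log(2k/\delta)$ samples. Thus $n$ unlabeled samples resolve counts on a grid of spacing roughly $\sqrt{n\log(1/\delta)}$. In (1), the sender can place the counts on a grid. We choose coordinates in which each statistic is affected by as few symbols as possible, and round each on its own grid. This reaches (2), including the logarithmic factor.

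We make the following contributions.

- We find the capacity of every noisy permutation channel, with a strong converse.
- We find the optimal code size up to a constant factor. When $\kappa>0$, order-optimal codes must use some inputs a sublinear, but nonzero, number of times.
- We find the optimal exponent at error probability $\exp(-n^\theta)$, and show that a grid of spacing $\sqrt{n\log(1/\delta)}$ attains it.
- We settle the bidiagonal example, and show that computing the capacity is NP-hard.

Section 2 fixes the model and lists the known bounds. Section 3 reviews earlier methods and states our converse. Section 4 develops the estimator, and Section 5 turns it into matching codes. The converse is proved in Section 7.

## 2 Setup

**Channels and codes.** Let $X$ and $Y$ be finite alphabets of sizes $p$ and $q$. A channel assigns to each $x\in X$ a probability vector $W_x\in\mathbb R^Y$. The law of (1) depends only on the *composition* $N\in\mathbb Z_{\ge0}^X$, where $N_x$ counts the uses of $x$. We denote this law by $P_N$. Its mean is $NW=\sum_xN_xW_x$.

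A code consists of an encoder from $M$ messages to compositions of total $n$, and a decoder from histograms to messages. Both may be randomized. Let $M^*(n,\epsilon)$ be the largest $M$ for which some code has average error at most $\epsilon$. The capacity $C(W)$ is the supremum of all $R$ such that $M^*(n,\epsilon_n)\ge n^R$ for some $\epsilon_n\to0$ and all large $n$.

Asymptotic notation refers to $n\to\infty$. Implied constants may depend on $W$ and on the fixed parameters $\epsilon,\theta,\alpha$.

**Rank and components.** Two inputs are *confusable* if the supports of their rows intersect. For $S\subseteq X$, let $c(S)$ be the number of connected components of the confusability graph induced on $S$. Define

$$U(S)=\operatorname{span}\{W_x:x\in S\},\qquad r(S)=\dim U(S),$$

$$V(S)=\operatorname{span}\{e_y-e_{y'}:\ y,y'\in\operatorname{supp}W_x\text{ for some }x\in S\}.$$

If only inputs from $S$ are used, the mean of $Z$ lies in $U(S)$ and its fluctuation lies in $V(S)$. Let $Y(S)$ be the set of outputs reachable from $S$. The components of $S$ partition $Y(S)$ into $c(S)$ *blocks*. The space $V(S)$ consists of the vectors supported on $Y(S)$ that sum to zero on each block.

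**Lemma 1.**

(a) *The vector $\sum_{x\in S}a_xW_x$ lies in $V(S)$ if and only if $a$ sums to zero on each component of $S$. Moreover, $\dim(U(S)\cap V(S))=r(S)-c(S)$.*

(b) *If $S\subseteq S'$ and $r(S)=r(S')$, then $c(S)\ge c(S')$, and equality implies $V(S)=V(S')$.*

**Proof.** The map that lists the block sums of a vector sends $W_x$ to the unit vector of its block. It therefore maps $U(S)$ onto $\mathbb R^{c(S)}$ with kernel $U(S)\cap V(S)$, which gives (a). In (b), $U(S)=U(S')$ forces $Y(S)=Y(S')$. Now use $V(S)\subseteq V(S')$ and $\dim V(S)=|Y(S)|-c(S)$. ∎

**The exponents.** Let $\gamma=\max_S(r(S)+c(S))$, and call a set *optimal* if it attains this maximum. For optimal sets, write $S\prec S'$ if

$$S\subset S',\qquad r(S)<r(S'),\qquad U(S')\cap V(S)\subseteq U(S). \tag{3}$$

The last condition says that no new signal direction lies within the noise of $S$. The relation is transitive: if $S\prec S'\prec S''$, then $U(S'')\cap V(S)$ is contained in $U(S'')\cap V(S')\subseteq U(S')$, and hence in $U(S')\cap V(S)\subseteq U(S)$.

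Let $\kappa$ be the largest $k$ for which there is a chain $S_0\prec\dots\prec S_k$. For $\theta\in[0,1)$, put

$$C_\theta=\max_{S\ne\emptyset}\Big\{c(S)-1+\frac{1-\theta}{2}\big(r(S)-c(S)\big)\Big\}, \tag{4}$$

so that $C_0=\gamma/2-1$.

**Known bounds.** The following are the strongest capacity results for this model that we know of. Our proofs do not use them.

**Fact 1.**

- For every channel, $C(W)\ge(r(X)-1)/2$ [Mak20].
- Equality holds for strictly positive matrices, erasure channels and the Z-channel [TP23]. The strictly positive full-rank case is due to [Mak20].
- If $W$ is block diagonal with $\beta$ strictly positive blocks, then $C(W)=(r(X)+\beta-2)/2$ [TP23].

## 3 Approaches for Coding Without Indices

Codes in the space of multisets have been studied under combinatorial error models; see [KT18]. For the probabilistic model, Makur [Mak20] represents messages by a grid of distributions on linearly independent inputs. The sender draws symbols independently from the chosen distribution, and the receiver inverts $W$ and rounds. This decoder rests on the same rounding principle as [ADJL20]. For block diagonal matrices, [TP23] also uses the fact that block totals arrive exactly. Extensions to several senders appear in [LM24].

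Combining these two ideas on a well-chosen subset of the inputs gives the exponent $C_0$. The main difficulty is to show that nothing does better. The converse of [TP23] covers the possible output distributions by product measures in divergence, and treats its patterns of zeros individually. General covers for the laws $P_N$, known as Poisson multinomial distributions, have size $n^{O(q)}$ [DDKT16, DKS16], which does not identify the exponent for a given $W$.

A general converse must handle codewords in which different inputs occur, say, $n/2$, $n^{0.7}$ and $n^{0.1}$ times. The next theorem covers all of them.

**Theorem 1.** *The following hold for every channel $W$.*

(a) **Fixed error.** *For every $\epsilon\in(0,1)$, we have $M^*(n,\epsilon)=O(n^{C_0}\log^\kappa n)$.*

(b) **A single scale.** *Fix $\alpha>0$. A code with error at most $\epsilon<1$, in whose compositions every nonzero count is at least $\alpha n$, has $O(n^{C_0})$ messages.*

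(c) **Small error.** *For every $\theta\in(0,1)$, we have $M^*(n,e^{-n^\theta})=O(n^{C_\theta}\log^pn)$.*

To prove (a), we group compositions by the signal and noise spaces that are present at each dyadic scale. Each scale contributes a factor of at most $2^{\gamma/2}$. Attaining this factor at nearly all scales forces a chain of the form (3), and the freedom to choose where the chain changes accounts for $\log^\kappa n$. By (b), matching this bound requires an estimator that works at several scales.

## 4 An Estimator with Quantization at Several Resolutions

Call $\emptyset\ne S_0\subsetneq\dots\subsetneq S_k=S$ a *ladder* if the rows indexed by $S$ are linearly independent and $U(S)\cap V(S_i)\subseteq U(S_i)$ for every $i$. Any nonempty set with independent rows is a ladder with $k=0$. With $S_{-1}=\emptyset$, put

$$A_i=S_i\setminus S_{i-1},\qquad d_i=\big(r(S_i)-c(S_i)\big)-\big(r(S_{i-1})-c(S_{i-1})\big).$$

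Inputs in later layers $A_i$ will be used less often. The following lemma shields them from the noise of the earlier layers. Given a basis of $\mathbb R^S$, we write $[u]_f$ for the coefficient of the basis vector $f$ in $u$.

**Lemma 2.** *For every ladder there are a constant $a>0$, a linear map $L:\mathbb R^Y\to\mathbb R^S$, and a basis of the lattice $\mathbb Z^S$, partitioned into $F_0,\dots,F_k,R$ with $|F_i|=d_i$, such that the following holds. Let $t_0\ge\dots\ge t_k\ge1$, let $\delta\in(0,1)$, and set*

$$s_i=\Big\lceil a\sqrt{t_i\log(4p/\delta)}\Big\rceil.$$

*Suppose that $N$ is supported on $S$ and that $N_x\le2t_i$ for $x\in A_i$. Then, with probability at least $1-\delta$, the error $\xi=LZ-N$ satisfies, for all $i$,*

$$|\xi_x|<\frac{s_i}2\ \ (x\in A_i),\qquad |[\xi]_f|<\frac{s_i}2\ \ (f\in F_i),\qquad [\xi]_f=0\ \ (f\in R). \tag{5}$$

**Proof.** *The map.* Let $E_i=U(S)\cap V(S_i)$. Choose subspaces $H_0\subseteq\dots\subseteq H_k$ with $V(S_i)=E_i\oplus H_i$. This can be done inductively, since $H_{i-1}\subseteq V(S_i)$ and $H_{i-1}\cap U(S)=\{0\}$. As $H_k\cap U(S)=\{0\}$ and the rows are independent, there is a linear map $L$ that vanishes on $H_k$ and satisfies $LW_x=e_x$ for $x\in S$.

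The ladder condition gives $E_i=U(S_i)\cap V(S_i)$. By Lemma 1(a), the space $D_i:=LV(S_i)=LE_i$ consists of the vectors supported on $S_i$ that sum to zero on each component of $S_i$.

*The basis.* Take a spanning forest of the confusability graph on $S_0$, and extend it successively to spanning forests on $S_1,\dots,S_k$. Let $F_i$ contain a vector $e_x-e_{x'}$ for each edge $xx'$ added at stage $i$. Then $|F_i|=d_i$, and $F_0\cup\dots\cup F_i$ spans $D_i$. Let $R$ contain one unit vector from each component of $S$. Together these are $|S|$ vectors that generate $\mathbb Z^S$, so they form a lattice basis.

*The error.* We have

$$\xi=\sum_{j=1}^nL(e_{y_j}-W_{x_j}),$$

a sum of independent centered terms. If $x_j\in A_l$, the $j$th term lies in $D_l$. The functionals $[\cdot]_f$ with $f\in R$ vanish on every $D_l$. The coordinates $x\in A_i$ and the functionals $[\cdot]_f$ with $f\in F_i$ vanish on $D_l$ whenever $l<i$.

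Each of the latter quantities is therefore a sum of at most $2pt_i$ independent centered terms, bounded in absolute value by a constant $b\ge1$. By Hoeffding's inequality, its absolute value reaches $s_i/2$ with probability at most $2\exp(-s_i^2/(16pt_ib^2))$. For $a=4b\sqrt p$, this is at most $\delta/(2p)$. A union bound over at most $2p$ quantities finishes the proof. ∎

Suppose that the receiver knows the residues $\rho_f=[N]_f\bmod s_i$ for all $i$ and $f\in F_i$. Writing $\operatorname{rnd}$ for the nearest integer, define

$$\widehat N^{\mathrm{qn}}=\sum_{f\in R}[LZ]_f\,f+\sum_{i=0}^k\sum_{f\in F_i}\Big(\rho_f+s_i\operatorname{rnd}\Big(\frac{[LZ]_f-\rho_f}{s_i}\Big)\Big)f. \tag{6}$$

On the event (5), we have $\widehat N^{\mathrm{qn}}=N$ exactly. The residues take at most $\prod_is_i^{d_i}$ joint values. Hence we can make them constant on any family of compositions by keeping at least a $\prod_is_i^{-d_i}$ fraction of it.

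## 5 Application to Noisy Permutation Channels

Throughout this section, $m=\lfloor n/(2p)\rfloor$ and $t_0=n$.

**Small error probability.** One resolution is enough to attain the optimal exponent.

**Theorem 2.** *For every $W$ and $\theta\in(0,1)$,*

$$\lim_{n\to\infty}\frac{\log M^*(n,e^{-n^\theta})}{\log n}=C_\theta .$$

**Proof.** The upper bound is Theorem 1(c). Let $S$ attain the maximum in (4). By Lemma 1(b), passing to a basis of its rows preserves $r$ and does not decrease $c$. We may thus assume that its rows are independent.

Fix $x^*\in S$. Let $N_x$ range over the integers in $[m,2m)$ for each $x\in S\setminus\{x^*\}$, and assign the remaining symbols to $x^*$. This gives $m^{r(S)-1}$ compositions. Apply Lemma 2 with $k=0$ and $\delta=e^{-n^\theta}$, so that $s_0=O(n^{(1+\theta)/2})$. Keep the largest class with common residues and decode by (6). The error is at most $\delta$, and the number of codewords is at least

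$$m^{r(S)-1}\,s_0^{-(r(S)-c(S))}=\Omega(n^{C_\theta}).\qquad∎$$

**Fixed error probability.** Along a chain of optimal sets, an additional layer supplies as many new compositions as its noise costs, up to a constant factor. This holds at every scale, so the scale itself can carry information.

**Theorem 3.** *For every $W$ and $\epsilon\in(0,1)$,*

$$M^*(n,\epsilon)=\Theta\big(n^{\gamma/2-1}\log^\kappa n\big).$$

*Moreover, $C(W)=\gamma/2-1$.*

**Proof.** The upper bound is Theorem 1(a). For the lower bound, take a chain $S_0\prec\dots\prec S_\kappa$. Choose nested subsets $B_i\subseteq S_i$ whose rows form bases of $U(S_i)$. By Lemma 1(b) and the maximality of $\gamma$, each $B_i$ is optimal and $V(B_i)=V(S_i)$. We may therefore replace $S_i$ by $B_i$. By transitivity of $\prec$, the chain is now a ladder. Since $r-c=2r-\gamma$ on optimal sets,

$$d_i=2|A_i|\qquad(i\ge1). \tag{7}$$

*Encoding.* Fix $x^*\in S_0$. A *scale vector* is a sequence $t_1\ge\dots\ge t_\kappa$ of powers of $8$ in $[\sqrt n,m]$. There are $\Theta(\log^\kappa n)$ of them. For each one, consider the compositions supported on $S_\kappa$ with

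$$N_x\in[m,2m)\ \ (x\in A_0\setminus\{x^*\}),\qquad N_x\in[t_i,2t_i)\ \ (x\in A_i,\ i\ge1),$$

where $x^*$ receives the remaining symbols. Take $\delta=\epsilon$ in Lemma 2, so that $s_i=O(\sqrt{t_i})$, and keep the largest class with common residues. By (7), its size is at least

$$m^{r(S_0)-1}\,s_0^{-(r(S_0)-c(S_0))}\prod_{i=1}^\kappa\Big(\frac{t_i}{s_i^2}\Big)^{|A_i|}=\Omega(n^{\gamma/2-1}),$$

uniformly in the scale vector. Different scale vectors give disjoint classes, and the code is their union.

*Decoding.* For large $n$, we have $s_i\le t_i$. On the event (5), for $i\ge1$ and $x\in A_i$, it follows that $(LZ)_x\in(t_i/2,\,5t_i/2)$. These intervals are disjoint for distinct powers of $8$. The receiver therefore learns the scale vector, and with it the spacings and residues. It then recovers $N$ by (6). Every codeword has error at most $\epsilon$.

Finally, $C(W)\le C_0$ by Theorem 1(a), and $C(W)\ge C_0$ by letting $\theta\to0$ in Theorem 2. ∎

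**The zigzag channel.** In the bidiagonal example of [TP23], $X=Y=\{1,\dots,q\}$. Row $i<q$ has support $\{i,i+1\}$, and row $q$ has support $\{q\}$. The rows are independent and the confusability graph is a path. Hence $r(S)+c(S)\le|S|+(q-|S|+1)=q+1$, with equality for $S=X$.

An optimal set omits only pairwise nonadjacent interior inputs, so it reaches all outputs. Lemma 1(a) then gives $U(S)+V(S)=\mathbb R^Y$. Any space strictly containing $U(S)$ therefore contains a vector of $V(S)\setminus U(S)$, which rules out (3). Thus $\kappa=0$ and $M^*(n,\epsilon)=\Theta(n^{(q-1)/2})$.

**The logarithmic factor.** Consider

$$W=\begin{pmatrix}1&0&0\\0&1&0\\ \frac13&\frac13&\frac13\end{pmatrix},\qquad W'=\begin{pmatrix}\frac12&\frac12&0\\0&0&1\\ \frac13&\frac16&\frac12\end{pmatrix}.$$

Both have $\gamma=4$, with optimal sets $\{1,2\}$ and $\{1,2,3\}$. Condition (3) holds for $W$, where $V(\{1,2\})=\{0\}$. It fails for $W'$ because of the vector $(1,-1,0)$. So $W$ carries $\Theta(n\log n)$ messages, while $W'$ carries $\Theta(n)$. For the block diagonal matrix with $k$ copies of $W$, adding the noisy inputs one at a time gives a longest chain, and the answer is $\Theta(n^{2k-1}\log^kn)$.

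**Corollary 3.** *Computing $C(W)$ is NP-hard, even when all entries of $W$ are $0$ or $1/2$.*

**Proof.** Take a graph on $Y$ without isolated vertices. Let the inputs be its edges, with $W_{uv}=(e_u+e_v)/2$. A connected edge set on $v$ vertices has rank $v$ if it contains an odd cycle, and rank $v-1$ otherwise. Hence $r(S)+c(S)$ equals $|Y(S)|$ plus the number of nonbipartite components of $S$.

It follows that $\gamma\le q+\nu$, where $\nu$ is the largest number of vertex-disjoint odd cycles. Equality is attained by growing disjoint trees from $\nu$ such cycles and including the bipartite components of the graph. Finally, $\nu=q/3$ exactly when the graph can be partitioned into triangles, which is NP-complete to decide [GJ79]. ∎

## 6 Discussion and Future Work

A linear estimate followed by rounding is order-optimal, at fixed error probability, for every noisy permutation channel. With inputs $S$, the $c(S)-1$ free block totals each carry $\log n$ nats, and the other $r(S)-c(S)$ signal directions each carry half as much. Ties between optimal sets that satisfy (3) add $\kappa\log\log n$.

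Our constants depend on $W$, as they must, since the exponent is discontinuous in its entries. We have not determined the leading constant in Theorem 3, and the bounds behind Theorem 2 differ by a polylogarithmic factor. It would also be interesting to let the alphabets grow with $n$, or to treat general channels with several senders.

## 7 Supplementary Material

### 7.1 A bound for sums of segments

**Lemma 4.** *Fix a finite family of vectors $v_i\in\mathbb R^Y$. For exponents $w_i\ge0$, let*

$$\mathcal Z=\Big\{\sum_ia_iv_i:|a_i|\le2^{w_i}\Big\},\qquad \tau=\int_0^\infty\dim\operatorname{span}\{v_i:w_i\ge t\}\,dt.$$

*Then $\mathcal Z$ has volume $O(2^\tau)$ in its span. For $\lambda\ge1$, the set $\lambda\mathcal Z$ can be covered by $O(\lambda^q2^\tau)$ sets of $\ell_1$-diameter less than $1$. The constants depend only on the vectors.*

**Proof.** Scan the vectors in order of decreasing $w_i$, keeping each one that is outside the span of its predecessors. The kept vectors with $w_i\ge t$ form a basis of $\operatorname{span}\{v_i:w_i\ge t\}$, so the kept exponents sum to $\tau$. Every $v_i$ is a combination of kept vectors with exponents at least $w_i$. The coefficients are bounded, since there are finitely many orders. Thus $\mathcal Z$ lies in a parallelepiped on the kept vectors with sides $O(2^{w_i})$. Both claims follow. ∎

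### 7.2 Proof of Theorem 1(a) and (b)

If a code has $M$ messages and decodes $z$ to $i$ with probability $\mathsf D(i\mid z)$, then

$$(1-\epsilon)M\le\sum_z\sum_{i=1}^M\Pr(z\mid i)\,\mathsf D(i\mid z)\le\sum_z\max_NP_N(z). \tag{8}$$

This inequality is standard, and its right side is the Shtarkov sum [Sht87]. We bound it by splitting the compositions into groups.

**Profiles.** Define

$$\operatorname{cl}(S)=\{x:W_x\in U(S),\ V(\{x\})\subseteq V(S)\}.$$

This operation is monotone and preserves $U$ and $V$. A set of the form $\operatorname{cl}(S)$ is determined by these two spaces.

Let $J=\lfloor\log_2n\rfloor+1$. The *profile* of $N$ is the decreasing sequence

$$S_t=\operatorname{cl}\{x:N_x\ge2^{t-1}\},\qquad t=1,\dots,J.$$

Put $S_t=\emptyset$ for $t>J$, and $S_t=S_{\lceil t\rceil}$ for real $t>0$.

Fix a profile of some composition, and let $j_x$ be the number of integer levels $t$ with $x\in S_t$. Then $S_t=\{x:j_x\ge t\}$, and every $N$ with this profile satisfies $N_x<2^{j_x}$. Define

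$$K=\Big\{\sum_xa_xW_x:|a_x|\le2^{j_x}\Big\},\qquad B=\Big\{\sum_xv_x:v_x\in V(\{x\}),\ \|v_x\|_\infty\le2^{j_x/2}\Big\},$$

$$\sigma=\int_0^\infty\dim V(S_{2t})\,dt,\qquad \tau=\int_0^\infty\dim\big(U(S_t)+V(S_{2t})\big)\,dt.$$

The next lemma uses two familiar devices from local limit theory: conditioning down to binomials, and splitting a sum into halves.

**Lemma 5.** *For every $N$ with this profile and every $z$, we have $P_N(z)=O(2^{-\sigma})$. If also $z-NW\notin\lambda B$ for some $\lambda>0$, then $P_N(z)=O(e^{-\lambda^2/2}2^{-\sigma})$.*

**Proof.** We prove the first bound for $P_{N'}$, where $N'$ is any composition, of any total, with $N'_x\ge\lfloor N_x/2\rfloor$ for all $x$.

Scan the inputs with $N_x\ge1$ in order of decreasing $N_x$. At input $x$, greedily add vectors $e_y-e_{y'}$ with $y,y'\in\operatorname{supp}W_x$ to a linearly independent family $G$. Let $x(g)$ be the input at which $g$ was added. For each integer $t\ge1$, the vectors with $N_{x(g)}\ge2^{t-1}$ form a basis of $V(S_t)$. Therefore

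$$\prod_{g\in G}2N_{x(g)}\ge2^{\sum_{t=1}^J\dim V(S_t)}=2^{2\sigma}. \tag{9}$$

Since $|G|\le q$, we can reserve within $N'$ disjoint groups of $m_g=\lfloor N_{x(g)}/(2q)\rfloor$ copies of $x(g)$. Reveal all outputs outside these groups. In the group of $g=e_y-e_{y'}$, reveal each output except for the distinction between $y$ and $y'$. Let $k_g$ be the number of outputs in this group that fall in $\{y,y'\}$. The $k_g$ are independent, with laws $\operatorname{Bin}(m_g,\pi_g)$ for constants $\pi_g>0$.

Conditionally, the histogram is a fixed vector plus $\sum_gb_g\,g$. Here the $b_g$ are independent binomials with $k_g$ trials and fixed success probabilities in $(0,1)$. As $G$ is linearly independent, each value of the histogram has conditional probability $O(\prod_g(k_g+1)^{-1/2})$. Moreover,

$$\mathbb E\big[(k_g+1)^{-1/2}\big]\le\Big(\mathbb E\big[(k_g+1)^{-1}\big]\Big)^{1/2}\le\big((m_g+1)\pi_g\big)^{-1/2}=O\big(N_{x(g)}^{-1/2}\big).$$

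Together with (9), this gives the first bound.

For the second bound, split the copies of each input as evenly as possible into two halves. Then $Z=Z'+Z''$ with independent summands. In either half, consider the number of outputs $y$ produced by input $x$. By Hoeffding's inequality, it deviates from its mean by more than $\frac\lambda22^{j_x/2}$ with probability at most $2e^{-\lambda^2/2}$. The deviation vector of input $x$ lies in $V(\{x\})$. So each centered half lies outside $\frac\lambda2B$ with probability at most $2pq\,e^{-\lambda^2/2}$.

If $Z=z$, at least one centered half lies outside $\frac\lambda2B$. Conditioning on that half and applying the first bound to the other proves the claim. ∎

**The contribution of one profile.** For $\lambda\ge1$, let $\mathcal H_\lambda$ be the set of histograms of total $n$ in $K+\lambda B$. Apply Lemma 4 to the vectors $W_x$, with exponents $j_x$, and the vectors $e_y-e_{y'}$ for $y,y'\in\operatorname{supp}W_x$, with exponents $j_x/2$. The integral in that lemma is our $\tau$, and $K+\lambda B\subseteq\lambda\mathcal Z$.

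Some $x^*$ has $2^{j_{x^*}}>n/p$. The points $z+sW_{x^*}$, for $z\in\mathcal H_\lambda$ and $s=0,\dots,n$, lie in $(\lambda+p)\mathcal Z$. They are at pairwise $\ell_1$-distance at least $1$, because different values of $s$ give different integer totals. Hence

$$|\mathcal H_\lambda|=O(\lambda^q2^\tau/n).$$

Every $N$ with this profile has $NW\in K$, and every histogram it can produce lies in some $\mathcal H_\lambda$. Classify histograms by the least such integer $\lambda\ge1$. Lemma 5 gives

$$\sum_z\max_{N\text{ with this profile}}P_N(z)=O\Big(\frac{2^{\tau-\sigma}}n\sum_{\lambda\ge1}\lambda^qe^{-(\lambda-1)^2/2}\Big)=O\Big(\frac{2^{\tau-\sigma}}n\Big).$$

By the dimension formula for a sum of subspaces and a change of variable,

$$\tau-\sigma=\sum_{t=1}^J\Big(r(S_t)-\frac12\dim\big(U(S_{\lceil t/2\rceil})\cap V(S_t)\big)\Big).$$

Call a level $t\in\{1,\dots,J\}$ *good* if $S_t$ is optimal and $U(S_{\lceil t/2\rceil})\cap V(S_t)\subseteq U(S_t)$, and *bad* otherwise. By Lemma 1(a), the intersection has dimension at least $r(S_t)-c(S_t)$, with equality exactly when this inclusion holds. So each summand is at most $\gamma/2$, and at most $(\gamma-1)/2$ at a bad level. Since $2^J\le2n$, a profile with $b$ bad levels contributes

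$$O\big(n^{\gamma/2-1}\,2^{-b/2}\big) \tag{10}$$

to the right side of (8).

In part (b), the sets $S_t$ coincide for all $t\le\log_2(\alpha n)$. Only $O(1)$ profiles can occur, so (b) follows from (10) and from (8) restricted to the permitted compositions. For part (a), it remains to count profiles.

**Lemma 6.** *The number of profiles with $b$ bad levels is $O((b+1)^{p+1}J^\kappa)$.*

**Proof.** Split $\{1,\dots,J\}$ into maximal *runs* on which $S_t$ is constant. There are at most $p+1$ runs. Hence, for one of the $p+2$ values $h=(b+1)(p+2)^s$ with $0\le s\le p+1$, no run has length in $[h,(p+2)h)$. Fix this $h$. Call a run *short* if its length is below $h$, and *long* otherwise. A long run contains a good level, so its set is optimal.

Take two long runs with no long run between them. Let $T'$ be the set of the lower run and $T\subsetneq T'$ that of the upper run. If $u$ is the last level of the lower run, then $u\ge(p+2)h$. At most $ph$ levels separate the two runs. One of the first $b+1\le h$ levels of the upper run is good; call it $t$. Then

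$$t\le u+(p+1)h\le2u.$$

Thus $T'=S_u\subseteq S_{\lceil t/2\rceil}$, and since $t$ is good, $U(T')\cap V(T)\subseteq U(T)$.

If $r(T)=r(T')$, optimality would give $c(T)=c(T')$. By Lemma 1(b), the two sets would have the same $U$ and $V$. Being closures, they would be equal. Hence $r(T)<r(T')$, and $T\prec T'$.

There are consequently at most $\kappa+1$ long runs. A profile is determined by its sequence of distinct sets, the positions of the long runs in that sequence, the lengths of the short runs, and the lengths of all but one of the long runs. The first two items have $O(1)$ possibilities. Each short length has $O(b+1)$ possibilities, and each long length has at most $J$. ∎

By (8), (10) and Lemma 6,

$$(1-\epsilon)M=O\Big(n^{\gamma/2-1}J^\kappa\sum_{b\ge0}(b+1)^{p+1}2^{-b/2}\Big)=O\big(n^{\gamma/2-1}\log^\kappa n\big).\qquad∎$$

### 7.3 Proof of Theorem 1(c)

Let $\delta=e^{-n^\theta}$, and take a code with $M$ messages and average error at most $\delta$. Keeping the decoder fixed, assign to each message a composition that minimizes its error. At least $M/2$ messages then have error at most $2\delta$; discard the others. If two remaining messages have compositions $N$ and $N'$, the sum of their errors is at least $\min\{P_N(z),P_{N'}(z)\}$ for every $z$. Hence

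$$\min\{P_N(z),P_{N'}(z)\}\le4\delta\qquad\text{for all }z. \tag{11}$$

Group the messages by the binary lengths $j_x$ of their counts, with $j_x=0$ when $N_x=0$. There are at most $(J+1)^p$ groups, so it suffices to show that each has size $O(n^{C_\theta})$. Fix a nonempty group, and now put

$$S_t=\{x:j_x\ge t\},\qquad S=S_1,\qquad \ell=\theta\log_2n,\qquad w(t)=\min\Big\{t,\frac{t+\ell}2\Big\}.$$

For $x\in S$, every composition in the group satisfies $2^{j_x-1}\le N_x<2^{j_x}$.

**Lemma 7.** *There is a constant $\eta>0$ such that, for large $n$, no two distinct messages in the group have compositions satisfying*

$$(N'-N)W=\sum_{x\in S}v_x,\qquad v_x\in V(\{x\}),\quad\|v_x\|_\infty\le\eta\,2^{w(j_x)}.$$

**Proof.** Let $\omega$ be the smallest positive entry of $W$. Choose $\eta\le\omega/2$ with $4pq\eta^2/\omega\le1/2$, and suppose that such a pair exists.

Form a network with a left copy of $S$, the nodes $Y$, and a right copy of $S$. For $y\in\operatorname{supp}W_x$, send $N_xW_x(y)+v_x(y)\ge0$ from the left copy of $x$ to $y$. Send $N'_xW_x(y)$ from $y$ to the right copy of $x$. Flow is conserved at every $y$, and the supplies $N_x$ and demands $N'_x$ are integers. By integrality of network flows, each edge value can be rounded up or down while preserving these constraints. Let $z_y$ be the rounded flow through $y$.

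The rounded flow $Q_x$ out of the left copy of $x$ is a possible histogram for $N_x$ copies of $x$. By [CT06, Theorem 11.1.4], its probability is at least $(n+1)^{-q}\exp(-N_x\,\mathrm{KL}(Q_x/N_x\,\|\,W_x))$. Bounding the divergence by the $\chi^2$-divergence, and using $2^{2w(j_x)}\le2N_xn^\theta$, we get

$$N_x\,\mathrm{KL}(Q_x/N_x\,\|\,W_x)\le\frac{q\,(\eta2^{w(j_x)}+1)^2}{\omega N_x}\le\frac{2q}\omega\big(2\eta^2n^\theta+1\big).$$

Multiplying over $x$ gives $P_N(z)\ge n^{-O(1)}e^{-n^\theta/2}$. The right half of the network gives the same bound for $P_{N'}(z)$. This contradicts (11) for large $n$. ∎

**A packing argument.** The spaces $E_t=U(S_t)\cap V(S_t)$ decrease with $t$. Choose an orthonormal basis of $U(S)$ that contains a basis of each $E_t$. For a basis vector $f$, let $t(f)$ be the largest integer $t\ge1$ with $f\in E_t$, or $0$ if there is none. For a small constant $\eta'>0$, let

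$$D=\Big\{\sum_fa_ff:\ |a_f|\le\eta'2^{w(t(f))}\Big\}.$$

By Lemma 1(a), its volume in $U(S)$ satisfies

$$\log_2\operatorname{vol}D=\int_0^J w'(t)\big(r(S_t)-c(S_t)\big)\,dt+O(1). \tag{12}$$

Pick $x^*\in S$ with $2^{j_{x^*}}>n/p$. We claim that the translates $NW+sW_{x^*}+D$, indexed by messages in the group and by $s=0,\dots,n$, are pairwise disjoint.

If two of them meet, then $\Delta=(N'-N)W+(s'-s)W_{x^*}$ lies in $2D$. The sums of $\Delta$ over the blocks of $S$ are integers. They are also $O(\eta')$, since only basis vectors with $t(f)=0$ contribute to them. For small $\eta'$ they therefore vanish. It follows that $s=s'$ and $\Delta\in E_1$, so $\Delta$ involves only basis vectors with $t(f)\ge1$.

Each such $f$ is a unit vector of $V(S_{t(f)})$. It is thus a sum of vectors of norm $O(1)$ from the spaces $V(\{x\})$ with $x\in S_{t(f)}$. The bound is uniform because $X$ has finitely many subsets. For these $x$, we have $w(t(f))\le w(j_x)$. So, for small $\eta'$, the vector $\Delta$ has the form in Lemma 7, and the two messages coincide. This proves the claim.

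Let $K=\{\sum_{x\in S}a_xW_x:|a_x|\le2^{j_x}\}$. Each $f$ is a combination, with bounded coefficients, of rows $W_x$ with $x\in S$ and $j_x\ge t(f)$. Since $w(t)\le t$, all the translates lie in a constant multiple of $K$. By Lemma 4,

$$\log_2\operatorname{vol}K\le\int_0^Jr(S_t)\,dt+O(1).$$

Comparing this with (12) shows that the group has size $O(2^\Psi/n)$, where

$$\Psi=\int_0^\ell c(S_t)\,dt+\int_\ell^J\frac{r(S_t)+c(S_t)}2\,dt.$$

**Reduction to one set.** Let $T'$ maximize $c$ among the sets $S_t$ with $0<t\le\ell$. Let $T$ maximize $r+c$ among those with $\ell<t\le J$. Then $T\subseteq T'$. Form $T''$ by adding to $T$ all components of $T'$ that do not meet $T$.

Every component of $T'$ contains at least one component of $T''$, so $c(T'')\ge c(T')\ge1$. Also $r(T'')\ge r(T)$ and $c(T'')\ge c(T)$. Therefore

$$\Psi\le\ell\,c(T'')+(J-\ell)\,\frac{r(T'')+c(T'')}2\le(C_\theta+1)\log_2n+O(1).$$

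Each group thus has $O(n^{C_\theta})$ messages, which proves Theorem 1(c). ∎
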